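# A short proof of well-posedness for neural field equations with random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the well-posedness theorem of Avitabile, Cavallini, Dubinkina and Lord for neural fields with random data. As in their work, the cortex $D$ and the time interval are compact, the phase space is $C(D)$ or $L^2(D)$, the data are strongly measurable, and the firing rate is either the identity or a bounded $C^1$ function with bounded derivative. We take the total input $u'+u$ as the unknown and prove one deterministic lemma about it. Existence, uniqueness, strong measurability in the $C^1$ norm and the a priori bounds then follow in a few lines each. We also recover their theorem on $L^p$-regularity.

## 1. Introduction

Neural fields describe the activity of a large population of neurons by a single function of space and time. Their ingredients are known only approximately, so it is natural to model them as random. Before computing a mean or a variance of the solution, one must know that the solution is a random variable, and one must control its size. Avitabile, Cavallini, Dubinkina and Lord established both facts in [3, Theorem 4.2]. This paper gives a simpler proof of that theorem.

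### The model, and earlier work

The equation, which goes back to Wilson and Cowan [11] and Amari [1], is

$$
\partial_t u(x,t)=-u(x,t)+\int_D w(x,x')f(u(x',t))\,dx'+g(x,t),\qquad u(x,0)=v(x). \tag{1.1}
$$

Here $u$ is the voltage, $w$ the synaptic kernel, $f$ the firing rate, $g$ the stimulus and $v$ the initial state. For deterministic data, existence and uniqueness are treated in [9, 7, 2].

In [3] all four data may be random. The proof there, which is the only one we know of, follows the tradition of random integral equations [4] and carries measurability through the Picard iteration. It establishes measurability in turn for the integral operator, the Nemytskii operator, the Volterra operator at a fixed argument, the Volterra operator at a random argument, the iterates, and their limit in $C^0$ and in $C^1$. The revised version of [3] shortens the third of these steps by a continuity argument, and credits a referee with the shortcut.

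For PDEs with random coefficients, measurability is often deduced from continuity of the data-to-solution map; see [8, Remark 1.2] and [6, Section 3.4]. We borrow this idea. Continuous dependence for deterministic neural fields with delay is studied in [5], by local contraction and continuation.

### A motivating example

Suppose that $(w,f,g,v)$ takes finitely many values, each on an event. Solving (1.1) once for each value gives a solution that is constant on each of these events, so it is measurable however it was constructed. Strongly measurable data are, by definition, almost sure limits of data of this kind. It therefore suffices to pass to the limit for each fixed outcome, which is a deterministic task.

### Summary of main results

We write (1.1) as a fixed-point equation $z=\Psi z$ for the total input $z=u'+u$, a variant of the textbook device of taking the derivative as the unknown. Summing the Picard series from an arbitrary starting point $y$, as in Weissinger's fixed-point theorem [10], gives the unique fixed point together with the estimate

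$$
\|z(t)-y(t)\|\le e^{Lt}\,\|\Psi y-y\|_\infty . \tag{1.2}
$$

These tools are classical. Our contribution is to arrange them so that (1.2) does almost all of the work.

1. We prove [3, Theorem 4.2] in full, for both phase spaces and both types of firing rate (Theorem 4.2). One choice of $y$ in (1.2) gives measurability, directly in $C^1$. The choice $y=0$ gives the bounds for the linear model. Independence of the data is not needed, and the $C^0$ bound for the nonlinear model is half the one stated in [3].
2. Under the integrability assumptions of [3, Theorem 4.5] we recover the $L^p$-regularity of the solution (Theorem 4.3).
3. The argument also covers finite-dimensional noise and problems discretised by a bounded projector (Corollaries 5.1 and 5.2).

Our proofs use no result from the references. They rely only on elementary integration theory and calculus in Banach spaces.

### Overview

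Sections 2 and 3 fix the notation and hypotheses. Section 4 contains the main proof, and Section 5 two consequences. Section 6 compares the argument with other routes.

## 2. Mathematical setting and notation

Let $D\subset\mathbb R^d$ be compact, $J=[0,T]$, $\mathbb X\in\{C(D),L^2(D)\}$ and $\kappa_D=\max(1,\sqrt{|D|})$. We write $\|\cdot\|$ for the norm on $\mathbb X$ and on the space $BL(\mathbb X)$ of bounded linear operators. We write $\|\cdot\|_\infty$ for supremum norms over $J$ or $\mathbb R$, and $\operatorname{Lip}(h)$ for the Lipschitz constant of $h$.

The spaces $\mathbb Y_r=C^r(J,\mathbb X)$, $r\in\{0,1\}$, have norms $\|y\|_{\mathbb Y_0}=\|y\|_\infty$ and $\|y\|_{\mathbb Y_1}=\|y\|_\infty+\|y'\|_\infty$. The space $BC^1(\mathbb R)$ consists of the $C^1$ functions with finite norm $\|f\|_\infty+\|f'\|_\infty$. Kernels belong to

$$
\mathbb W=\begin{cases}C(D,L^1(D))&\text{if }\mathbb X=C(D),\\ L^2(D\times D)&\text{if }\mathbb X=L^2(D),\end{cases}
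$$

with the usual norms. The extra condition on the modulus of continuity in the definition of $\mathbb W$ in [3] holds automatically, because $D$ is compact.

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space. A map from $\Omega$ to a Banach space is *simple* if it takes finitely many values, each on a set in $\mathcal F$. As in [3, Definition 2.2], it is *strongly measurable* if it is an almost sure limit of simple maps.

## 3. Problem with random data

### 3.1. The equation in operator form

For $k\in\mathbb W$, $h\colon\mathbb R\to\mathbb R$ and $\varphi\in\mathbb X$, set

$$
H(k)\varphi=\int_D k(\cdot,x')\varphi(x')\,dx',\qquad h(\varphi)=h\circ\varphi .
$$

The following bounds are standard (compare [2, Lemmas 2.5 and 2.6]). They are verified in Appendix A.

**Proposition 3.1 (Operator bounds).**

1. $H$ is linear from $\mathbb W$ to $BL(\mathbb X)$, and $\|H(k)\|\le\|k\|_{\mathbb W}$.
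2. If $h$ is Lipschitz and $\varphi,\psi\in\mathbb X$, then $h(\varphi)\in\mathbb X$ and $\|h(\varphi)-h(\psi)\|\le\operatorname{Lip}(h)\|\varphi-\psi\|$. If $h$ is also bounded, then $\|h(\varphi)\|\le\kappa_D\|h\|_\infty$.

With $W=H(w)$, equation (1.1) becomes

$$
u'(t)=-u(t)+Wf(u(t))+g(t),\quad t\in J,\qquad u(0)=v. \tag{3.1}
$$

A solution is a differentiable map $u\colon J\to\mathbb X$ satisfying (3.1). If $f$ is Lipschitz and $g\in\mathbb Y_0$, the right-hand side is continuous in $t$, so every solution lies in $\mathbb Y_1$.

### 3.2. Hypotheses on the data

Following [3], the index $\mathbb L=1$ denotes the linear model and $\mathbb L=0$ the nonlinear one.

**Hypothesis 3.2 (Random data).** The maps $w\colon\Omega\to\mathbb W$, $g\colon\Omega\to\mathbb Y_0$ and $v\colon\Omega\to\mathbb X$ are strongly measurable. If $\mathbb L=1$, then $f$ is the identity on $\mathbb R$. If $\mathbb L=0$, then $f\colon\Omega\to BC^1(\mathbb R)$ is strongly measurable.

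In [3], $\Omega$ is a product of probability spaces, and each datum is strongly measurable on its own factor. This is a special case of Hypothesis 3.2, because coordinate projections pull simple maps back to simple maps, and null sets back to null sets.

We measure the size of the data by the following functions of $\omega$, the last of which is used only when $\mathbb L=0$:

$$
\kappa_w=\|w\|_{\mathbb W},\qquad \kappa_g=\|g\|_\infty,\qquad \kappa_v=\|v\|,\qquad \kappa_f=\|f\|_\infty .
$$

## 4. Well-posedness and regularity of the solution

We begin with the change of unknown. For $v\in\mathbb X$ and $z\in\mathbb Y_0$, let

$$
U(v,z)(t)=e^{-t}v+\int_0^t e^{-(t-s)}z(s)\,ds. \tag{4.1}
$$

Differentiating $e^tu(t)$ shows that $u=U(v,z)$ is the only element of $\mathbb Y_1$ with $u'+u=z$ and $u(0)=v$. The weights in (4.1) are positive with total mass one, and $u'=z-u$. Hence

$$
\|u\|_\infty\le\max(\|v\|,\|z\|_\infty),\qquad \|u\|_{\mathbb Y_1}\le2\|u\|_\infty+\|z\|_\infty . \tag{4.2}
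$$

In particular, $U$ is a bounded linear map from $\mathbb X\times\mathbb Y_0$ to $\mathbb Y_1$. Moreover, $u$ solves (3.1) if and only if $u=U(v,z)$ for a fixed point $z$ of

$$
\Psi\colon\mathbb Y_0\to\mathbb Y_0,\qquad \Psi y=Wf(U(v,y))+g, \tag{4.3}
$$

where $W$ and $f$ act at each time $t$.

**Lemma 4.1 (Residual estimate).** Let $W\in BL(\mathbb X)$, $g\in\mathbb Y_0$ and $v\in\mathbb X$. Let $f\colon\mathbb R\to\mathbb R$ be Lipschitz, and set $L=\|W\|\operatorname{Lip}(f)$. Then $\Psi$ has exactly one fixed point $z$, and

$$
\|z(t)-y(t)\|\le e^{Lt}\,\|\Psi y-y\|_\infty\qquad\text{for all }y\in\mathbb Y_0,\ t\in J. \tag{4.4}
$$

*Proof.* For $y,\tilde y\in\mathbb Y_0$, Proposition 3.1 and (4.1) give

$$
\|(\Psi\tilde y-\Psi y)(t)\|\le L\int_0^t\|\tilde y(s)-y(s)\|\,ds .
$$

By induction,

$$
\|(\Psi^k\tilde y-\Psi^ky)(t)\|\le\frac{(Lt)^k}{k!}\,\|\tilde y-y\|_\infty,\qquad k\ge0. \tag{4.5}
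$$

Thus $\Psi$ is continuous (take $k=1$) and has at most one fixed point (let $k\to\infty$).

Now take $\tilde y=\Psi y$. By (4.5), the series $y+\sum_{k\ge0}(\Psi^{k+1}y-\Psi^ky)$ converges absolutely in $\mathbb Y_0$. Its partial sums are the iterates $\Psi^ky$, so by continuity its sum $z$ is a fixed point. Summing (4.5) over $k$ gives (4.4). ∎

**Theorem 4.2 (Well-posedness with random data; cf. [3, Theorem 4.2]).** Under Hypothesis 3.2, there is a map $u\colon\Omega\to\mathbb Y_1$, unique up to null sets, that solves (3.1) almost surely. It is strongly measurable with values in $\mathbb Y_r$ for $r\in\{0,1\}$. Almost surely,

$$
\|u(t)\|\le M(t)\quad(t\in J),\qquad \|u\|_{\mathbb Y_0}\le M_0,\qquad \|u\|_{\mathbb Y_1}\le M_1,
$$

where $M(t)$, $M_0$ and $M_1$ are the following strongly measurable random variables. If $\mathbb L=1$,

$$
M(t)=(\kappa_v+\kappa_gt)e^{\kappa_wt},\qquad M_0=M(T),\qquad M_1=\kappa_g+(2+\kappa_w)M_0 .
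$$

If $\mathbb L=0$, then with $\beta=\kappa_g+\kappa_D\kappa_w\kappa_f$,

$$
M(t)=M_0=\max(\kappa_v,\beta),\qquad M_1=2M_0+\beta .
$$

For $\mathbb L=1$ these are the bounds of [3]. For $\mathbb L=0$ they imply the bounds of [3], where $M_0=2\max(\kappa_v,\beta)$.

*Proof.* *Step 1: existence and uniqueness.* For each $\omega$, let $z(\omega)$ be the fixed point given by Lemma 4.1 for the data at $\omega$. Then $u(\omega)=U(v(\omega),z(\omega))$ is the only solution of (3.1) for those data.

*Step 2: measurability.* Choose simple maps $w_n,f_n,g_n,v_n$ converging almost surely to $w,f,g,v$ in the spaces of Hypothesis 3.2. If $\mathbb L=1$, take $f_n=f$. Let $W_n$, $L_n$, $\Psi_n$, $z_n$ and $u_n=U(v_n,z_n)$ be the objects associated with these data. The map $u_n$ is a function of $(w_n,f_n,g_n,v_n)$, so it is simple.

Fix an $\omega$ at which the data converge. Then $W_n\to W$ in $BL(\mathbb X)$, and the sequence $L_n$ is bounded. Since $z=Wf(u)+g$,

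$$
\Psi_nz-z=W_n\big[f_n(U(v_n,z))-f_n(u)\big]+W_n\big[f_n(u)-f(u)\big]+(W_n-W)f(u)+g_n-g .
$$

We have $U(v_n,z)-u=U(v_n-v,0)$, so Proposition 3.1 and (4.2) give

$$
\|\Psi_nz-z\|_\infty\le L_n\|v_n-v\|+\kappa_D\|W_n\|\,\|f_n-f\|_\infty+\|W_n-W\|\,\|f(u)\|_\infty+\|g_n-g\|_\infty\to0 .
$$

Applying (4.4) to $\Psi_n$ with $y=z$ yields

$$
\|z_n-z\|_\infty\le e^{L_nT}\|\Psi_nz-z\|_\infty\to0 .
$$

As $U$ is bounded, $u_n\to u$ in $\mathbb Y_1$, and hence in $\mathbb Y_0$. So $u$ is strongly measurable in both spaces, by definition. Likewise, $M(t)$, $M_0$ and $M_1$ are continuous functions of the data, so they are almost sure limits of the simple maps obtained by evaluating them at $(w_n,f_n,g_n,v_n)$.

*Step 3: bounds for $\mathbb L=1$.* Here $L\le\kappa_w$ and $\|\Psi0\|_\infty\le\kappa_w\kappa_v+\kappa_g$. By (4.1), and by (4.4) with $y=0$,

$$
\|u(t)\|\le\kappa_v+\int_0^t(\kappa_w\kappa_v+\kappa_g)e^{\kappa_ws}\,ds=\kappa_ve^{\kappa_wt}+\kappa_g\int_0^te^{\kappa_ws}\,ds\le M(t)\le M_0 .
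$$

Since $z=Wu+g$, we have $\|z\|_\infty\le\kappa_wM_0+\kappa_g$, and (4.2) gives $\|u\|_{\mathbb Y_1}\le M_1$.

*Step 4: bounds for $\mathbb L=0$.* As in [9, 3], the boundedness of $f$ bounds the input: by Proposition 3.1, $\|z\|_\infty=\|Wf(u)+g\|_\infty\le\beta$. All three bounds now follow from (4.2). ∎

### 4.1. $L^p$-regularity of the solution

Moment bounds follow by integrating $M_1$.

**Theorem 4.3 ($L^p$-regularity; cf. [3, Theorem 4.5]).** Assume Hypothesis 3.2, let $1\le p<\infty$, and let $\kappa_g,\kappa_v\in L^p(\Omega)$. Then $u\in L^p(\Omega,\mathbb Y_1)$ in each of the following cases.

1. (Linear case) $\mathbb L=1$ and $\kappa_w\in L^\infty(\Omega)$.
2. (Nonlinear case) $\mathbb L=0$, and $\kappa_w,\kappa_f\in L^p(\Omega)$ are independent.

The independence in case 2 is automatic in the product setting of [3].

*Proof.* By Theorem 4.2 it suffices to show that $M_1\in L^p(\Omega)$. In case 1, $M_1\le C(\kappa_v+\kappa_g)$ almost surely, where $C$ depends only on $T$ and $\|\kappa_w\|_{L^\infty(\Omega)}$. In case 2, $\mathbb E[(\kappa_w\kappa_f)^p]=\mathbb E[\kappa_w^p]\,\mathbb E[\kappa_f^p]<\infty$. Hence $\beta\in L^p(\Omega)$, and $M_1\le2\kappa_v+3\beta$. ∎

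## 5. Finite-dimensional noise and spatial projection

We next consider two variants of the problem studied in [3, Sections 5 and 6].

**Corollary 5.1 (Finite-dimensional noise).** Let $Y$ be a random vector with values in a Borel set $\Gamma\subset\mathbb R^m$ and with law $\mu$. Suppose that $(w,f,g,v)=(\tilde w,\tilde f,\tilde g,\tilde v)\circ Y$, where $\tilde w,\tilde f,\tilde g,\tilde v$ satisfy Hypothesis 3.2 on $(\Gamma,\mathcal B(\Gamma),\mu)$. Then $u=\tilde u\circ Y$ almost surely, for a strongly measurable $\tilde u\colon\Gamma\to\mathbb Y_1$.

*Proof.* Let $\tilde u$ be given by Theorem 4.2 on $\Gamma$. Almost surely, $\tilde u(Y(\omega))$ solves (3.1) for the data at $\omega$, so it equals $u(\omega)$. ∎

**Corollary 5.2 (Spatially-projected problem).** Assume Hypothesis 3.2, and let $P\in BL(\mathbb X)$ be a projector. The conclusions of Theorem 4.2 hold for

$$
u'=-u+PWf(u)+Pg,\qquad u(0)=Pv,
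$$

with $\|PW\|$, $\|Pg\|_\infty$, $\|Pv\|$ in place of $\kappa_w$, $\kappa_g$, $\kappa_v$. The solution takes values in the range of $P$. Under the hypotheses of Theorem 4.3 it belongs to $L^p(\Omega,\mathbb Y_1)$.

*Proof.* The proof of Theorem 4.2 uses the kernel only through the simple approximations $W_n\to W$ and the bound on $\|W\|$. It therefore applies to $(PW,f,Pg,Pv)$, with approximations $(PW_n,f_n,Pg_n,Pv_n)$. The function $y=u-Pu$ satisfies $y'+y=0$ and $y(0)=0$, so it vanishes. Finally, the three new constants are at most $\|P\|\kappa_w$, $\|P\|\kappa_g$ and $\|P\|\kappa_v$, and the proof of Theorem 4.3 applies to these upper bounds. ∎

## 6. Conclusions

The table shows what replaces each part of the original proof.

| Task | In [3] | Here |
|---|---|---|
| Existence and uniqueness | Picard iteration, then Grönwall's inequality | Lemma 4.1 |
| Measurability of the Nemytskii and Volterra operators, and of the iterates | Proposition 3.2, Theorem 4.1, separability of $\mathbb Y_r$, and an induction | Not needed |
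| Measurability of $u$ | A theorem on limits of strongly measurable maps, applied in $C^0$ and in $C^1$ | (4.4) with $y=z$ |
| Linear bounds | Variation of constants, and Grönwall's inequality again | (4.4) with $y=0$ |
| Nonlinear bounds | Integrating factors and the reverse triangle inequality | (4.2) |

Two other routes suggest themselves. A random fixed-point theorem [4] would still require the measurability of the Volterra operator, and would move the treatment of the iterates into the cited result. The usual continuous-dependence argument, with $u$ as the unknown, requires an existence theorem, a Grönwall estimate for differences of solutions, an estimate for their derivatives, and another Grönwall estimate for the linear bound. With the unknown $z=u'+u$, Lemma 4.1 and (4.2) cover all four.

## Appendix A. Additional proofs

*Proof of Proposition 3.1.* Linearity of $H$ is clear. If $\mathbb X=C(D)$, then $a\mapsto\int_Da\varphi$ is a linear functional on $L^1(D)$ of norm at most $\|\varphi\|$. The function $H(k)\varphi$ is its composition with the continuous map $x\mapsto k(x,\cdot)$, so it is continuous and bounded by $\|k\|_{\mathbb W}\|\varphi\|$. If $\mathbb X=L^2(D)$, then $H(k)\varphi$ is measurable by Fubini's theorem, and $|H(k)\varphi(x)|^2\le\|k(x,\cdot)\|^2\|\varphi\|^2$ for almost every $x$. Integrating over $x$ completes part 1.

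For part 2, the function $h\circ\varphi$ is continuous or measurable whenever $\varphi$ is. Since $|D|<\infty$, the claims follow by taking norms in the pointwise inequalities $|h\circ\varphi|\le|h(0)|+\operatorname{Lip}(h)|\varphi|$, $|h\circ\varphi-h\circ\psi|\le\operatorname{Lip}(h)|\varphi-\psi|$ and $|h\circ\varphi|\le\|h\|_\infty$. ∎
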